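\documentclass[aps,prl,onecolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\Z}{{\bf Z}}
\newcommand{\E}{{\bf E}}
\begin{document}

\title{Wetting of Friendly Walkers, Gap Sum Rule, \\ and Directed Percolation Cone}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Directed percolation is formally the case $n=0$ of a system of $n$ non-crossing walkers with a contact attraction, the friendly walkers. For independent site-bond percolation on the directed square lattice, with arbitrary anisotropy, we prove that every direction in which $n\geq2$ friendly walkers are unbound (wet) lies in the percolation cone. This gives lower bounds in closed form on the edge speed: $\sqrt{(3p-2)/(2-p)}$ for bond percolation with $p\geq2/3$, and $\sqrt{4p-3}$ for site percolation with $p\geq3/4$. The proof combines a correlation inequality of van den Berg, H\"aggstr\"om and Kahn with an exact sum rule, which expresses the polynomial governing the wetting transition through the covariances of the gaps between reached sites. By estimating these covariances we also prove $p_c<0.662$ for bonds and $p_c<0.726$ for sites. The same method gives $\lambda_c<1.87$ for the one-dimensional contact process. The best earlier bounds known to us are $2/3$, $0.7491$ and $1.942$.
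\\
PACS numbers: 05.40.-a, 05.50.+q, 64.60.ah
\end{abstract}

\maketitle

Fisher described the unbinding of interfaces in two dimensions by walkers on a line which may not cross \cite{Fis84}. Arrowsmith {\it et al.} \cite{AME91}, Tsuchiya and Katori \cite{TK98}, and Cardy and Colaiori \cite{CC99} later found that directed percolation is the formal case $n=0$ of $n$ such walkers, when contacts receive a suitable reward. Katori proposed that these {\it friendly walkers} could bring wetting and directed percolation into one theory \cite{Kat00}. Katori and Tanemura, having derived the Gaussian orthogonal ensemble from vicious walkers, ended by pointing to the wet phase of friendly walkers and its relation to directed percolation \cite{KT01}. That relation, however, is a continuation in $n$, which preserves neither positivity nor inequalities. It does not tell us what the wetting of actual walkers implies for percolation.

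In this Letter we prove that wetting implies percolation, direction by direction. We thereby obtain an explicit cone contained in the percolation cone. The link is an identity in which the polynomial governing the wetting transition reappears as a measure of the negative correlation between gaps in the percolation process. The identity also shows how to prove percolation outside the wet phase, and in this way we improve the upper bounds on three classical critical points. All numerical steps can be checked by hand.

The percolation model is defined as follows. Each site $(x,t)\in\Z^2$ has a left bond to $(x,t+1)$ and a right bond to $(x+1,t+1)$; the usual symmetric space coordinate is $2x-t$. Sites, left bonds and right bonds are open independently, with probabilities $p_0,p_1,p_2\in(0,1]$. The {\it children} of an open site are the ends of its open bonds, and a closed site has none. A path is open if each of its sites is a child of the preceding one. The probabilities of having the left child, the right child, both children and no child are
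$$
a=p_0p_1,\qquad b=p_0p_2,\qquad c=p_0p_1p_2,\qquad d=1-a-b+c .
$$
Bond percolation is the case $(p_0,p_1,p_2)=(1,p,p)$, and site percolation is $(p,1,1)$. We write $q=1-p$.

Let $\theta$ be the probability of an infinite open path from the origin, given that the origin is open. Let $x_t^-$ be the leftmost descendant at time $t$ of $[0,\infty)\times\{0\}$, and $x_t^+$ the rightmost descendant of $(-\infty,0]\times\{0\}$. These are the two edges of the cluster of the origin as long as it survives. By the subadditive ergodic theorem (see \cite{Dur84}), almost surely
\begin{equation}
\frac{x^-_t}{t}\to u_-=\sup_{s\geq1}\frac{\E x^-_s}{s},\qquad
\frac{x^+_t}{t}\to u_+=\inf_{s\geq1}\frac{\E x^+_s}{s}.
\label{eq:edges}
\end{equation}
When $\theta>0$, the interval $[u_-,u_+]$ is called the {\it percolation cone}.

A configuration of $n$ friendly walkers is an $n$-tuple $\gamma_1\leq\cdots\leq\gamma_n$ of paths of $t$ steps from the origin. Its weight is the probability that all $n$ paths are open, which rewards shared sites and bonds. To select a direction $v\in(0,1)$ we put
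$$
Z_n(t;v)=\sum_{\gamma_1\leq\cdots\leq\gamma_n}
{\bf P}(\gamma_1,\dots,\gamma_n\ \mbox{are open})\,
\alpha^{\#\,{\rm left\ steps}}\,\beta^{\#\,{\rm right\ steps}},
\qquad \alpha=\frac{1-v}{a},\quad \beta=\frac vb ,
$$
where the steps of all $n$ walkers are counted. A single walker is then a random walk of mean velocity $v$, and $Z_1=1$. We call the walkers {\it wet in the direction} $v$ if the binding free energy $\psi_n(v)=\limsup_{t}t^{-1}\log Z_n(t;v)$ is zero. The transition point is thus counted as wet. The relevant polynomial is
$$
Q(v)=av^2+b(1-v)^2+cv(1-v)-ab=(1-d)v^2-(2b-c)v+b(1-a),
$$
whose discriminant and roots are
$$
\Delta=c^2-4abd=p_0^2p_1p_2\,(p_1p_2-4d),\qquad
v_\pm=\frac{2b-c\pm\sqrt\Delta}{2(1-d)} .
$$

{\it Theorem 1. Let $p_0,p_1,p_2\in(0,1]$.}

{\it (i) For every $n\geq2$ and $v\in(0,1)$, the $n$ friendly walkers are wet in the direction $v$ if and only if $Q(v)\leq0$, that is, $p_1p_2\geq4d$ and $v_-\leq v\leq v_+$.}

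{\it (ii) If $p_1p_2\geq4d$, then}
\begin{equation}
\theta\geq\theta_+\equiv\frac{c+\sqrt\Delta}{2ab}>0
\qquad\mbox{\it and}\qquad
[v_-,v_+]\subset[u_-,u_+].
\label{eq:main}
\end{equation}

For anisotropic bond percolation the condition in (ii) reads $p_1p_2\geq4(1-p_1)(1-p_2)$. In the two symmetric models, let $w=2u_+-1$ be the edge speed in the usual coordinate. Then
\begin{equation}
w_{\rm bond}(p)\geq\sqrt{\frac{3p-2}{2-p}}\quad(p\geq2/3),\qquad
w_{\rm site}(p)\geq\sqrt{4p-3}\quad(p\geq3/4).
\label{eq:speeds}
\end{equation}
Taking $s=1$ in (\ref{eq:edges}) gives the familiar upper bound $w_{\rm bond}\leq1-2q/(1-q^2)$. The two bounds differ by $O(q^4)$; for example, $0.577<w_{\rm bond}(0.8)<0.584$.

Our second result goes beyond the wet phase. It includes the contact process on $\Z$, in which a particle dies at rate $1$ and gives birth onto each vacant neighbor at rate $\lambda$.

{\it Theorem 2. The critical values of bond and site percolation on the directed square lattice, and of the one-dimensional contact process, satisfy}
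$$
p_c^{\rm bond}<0.662,\qquad p_c^{\rm site}<0.726,\qquad \lambda_c<1.87 .
$$

The closest earlier work is the following. Holley and Liggett proved $\lambda_c\leq2$ by means of a renewal measure \cite{HL78}, and Liggett lowered this to $1.942$ \cite{Lig95a}. He also carried the method over to symmetric models in discrete time and obtained $p_c^{\rm bond}\leq2/3$ and $p_c^{\rm site}\leq3/4$ \cite{Lig95b}. For $p_1=p_2$, the fact that $\theta>0$ in Theorem 1 is therefore his result, of which we give a short proof. Balister {\it et al.} obtained $p_c^{\rm site}\leq0.7491$ \cite{BBS94}. We know of no later improvement of these numbers. The numerical estimates are $0.6447$ and $0.7055$ \cite{Jen99}, and $\lambda_c\approx1.649$. The case $n=2$ of Theorem 1(i) is a standard renewal calculation \cite{Fis84,Kat00}. The correlation inequality that we use was conjectured by Konno \cite{Kon94} and proved, in a stronger form, by van den Berg, H\"aggstr\"om and Kahn \cite{BHK06}. As we recall it, the idea of deducing the Holley--Liggett bound from this inequality and the stationarity equations is also Konno's. To our knowledge the cone inclusion, the anisotropic criterion, the sum rule below and Theorem 2 are new.

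We identify a set $\eta\subset\Z$ of sites at one time with its indicator function. We write $\zeta$ for the set of its open sites and $\eta'$ for the set of its children. Suppose that $\eta$ is random, translation invariant, almost surely nonempty, and independent of the sites and bonds used to form $\eta'$. Let $\rho$ be its density, and let $\langle\cdot\rangle$ denote expectation given $0\in\eta$. Under this conditioning, let $g_0$ be the distance from $0$ to the preceding point of $\eta$, and let $g_1,g_2,\dots$ be the successive distances between points to the right. By Kac's formula $\langle g_j\rangle=1/\rho$. Define
$$
\kappa_j=\rho^{-2}-\langle g_0g_j\rangle,\qquad
U(\eta)=\E\min\big(\eta\cap[0,\infty)\big),\qquad
W(\rho)=ab\rho^2-c\rho+d .
$$
Our main tool, proved below, is the following {\it sum rule}. If $U(\eta)<\infty$, or equivalently $\langle g_0^2\rangle<\infty$, then
\begin{equation}
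W(\rho)=(1-d)\rho\,\big[U(\eta')-U(\eta)\big]+(1-d)\rho^2\sum_{j\geq1}d^j\kappa_j .
\label{eq:sumrule}
\end{equation}
The polynomial $W$ is the wetting polynomial in another variable, since $(1-d)Q(v)=ab\,W(\rho)$ when $(1-d)v=b(1-a\rho)$.

We apply (\ref{eq:sumrule}) to the set $\eta_t$ of descendants at time $t$ of the whole line $\Z\times\{0\}$. These sets decrease stochastically in $t$. They converge in law to the stationary set $\eta_\infty$ of sites at which arbitrarily long open paths end. Rotating the lattice by $180^\circ$ shows that their densities $\theta_t$ decrease to $\theta$. The set $\eta_\infty$ is ergodic, so it is almost surely nonempty if $\theta>0$.

The sign of the series in (\ref{eq:sumrule}) is given by Theorem 4 of \cite{BHK06}, which says the following. Consider independent bond percolation, with arbitrary bond probabilities, on a finite planar directed graph. Let the cycle bounding the outer face consist, in cyclic order, of an arc $A$, an arc $B_1$, a vertex $o$ and an arc $B_2$. Given that $o$ is reached from $A$, the indicators that the vertices of $B_1$ are reached from $A$, together with the indicators that the vertices of $B_2$ are not, are positively associated. For $\eta=\eta_t$, and for $\eta=\eta_\infty$ when $\theta>0$, this has two consequences.

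(C1) Let $\xi$ be $\eta$ or $\zeta$. Given $x\in\xi$, a nonnegative decreasing function of $\xi\cap(-\infty,x)$ and a nonnegative decreasing function of $\xi\cap(x,\infty)$ have nonpositive covariance.

(C2) Given $0\in\eta'$, the variable $\zeta(0)$ has nonpositive covariance with any nonnegative decreasing function of $\eta'\cap[1,\infty)$.

To see this, replace each site by an entrance and an exit, joined by a bond that is open with probability $p_0$. The graph remains planar. For local functions and finite $t$, restrict it to a finite trapezoid with base $A$, and complete the outer cycle with bonds that are never open. Ending the trapezoid with a row of entrances or a row of exits gives (C1). For (C2), end it with the entrances of $\eta'$. Then join the exit that represents $\zeta(0)$, by a bond that is always open, to a new boundary vertex between the children $0$ and $1$. For local functions both statements pass to the limit $t\to\infty$. Each function used below is an increasing limit of bounded local decreasing functions, so monotone convergence applies to it.

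We now prove (\ref{eq:sumrule}). For $x\in\eta$, let $x+D_x$ be the leftmost child of $\eta\cap[x,\infty)$. The first $j$ points of this set are all childless with probability $d^j$. The first point that has a child lacks the left one with probability $(b-c)/(1-d)$. Hence
\begin{equation}
\E[D_0\,|\,\eta]=\frac{b-c}{1-d}+\sum_{j\geq1}d^jg_j,\qquad
\langle D_0\rangle=\frac{b-c+d/\rho}{1-d}.
\label{eq:D}
\end{equation}
Let $S=\min(\eta\cap[1,\infty))$. The first point of $\eta'\cap[1,\infty)$ is $1$ if $0$ belongs to $\eta$ and has its right child. Otherwise it is $S+D_S$. By translation invariance,
$$
U(\eta')=\E\big[(1-b\,\eta(0))(S-1+D_S)\big],\qquad U(\eta)=\E[S-1].
$$
We have $S=k$ exactly when $k\in\eta$ and the gap to the left of $k$ is at least $k$. In that case $\eta(0)=1$ exactly when this gap equals $k$. Summation over $k\geq1$ gives
$$
\E D_S=\rho\langle g_0D_0\rangle,\qquad
\E[\eta(0)(S-1+D_S)]=\rho\langle g_0-1+D_0\rangle=1-\rho+\rho\langle D_0\rangle .
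$$
By (\ref{eq:D}), $\rho\langle g_0D_0\rangle=\langle D_0\rangle-\rho\sum_jd^j\kappa_j$. Therefore
$$
U(\eta')-U(\eta)+\rho\sum_{j\geq1}d^j\kappa_j
=(1-b\rho)\langle D_0\rangle-b(1-\rho)=\frac{W(\rho)}{(1-d)\rho},
$$
which is (\ref{eq:sumrule}).

The first inequality in (\ref{eq:main}) follows quickly. The distance $g_1+\cdots+g_j$ to the $j$-th point is a decreasing function of $\eta\cap(0,\infty)$. So (C1) gives $\kappa_1+\cdots+\kappa_j\geq0$, and
\begin{equation}
\sum_{j\geq1}d^j\kappa_j=(1-d)\sum_{j\geq1}d^j(\kappa_1+\cdots+\kappa_j)\geq d(1-d)\kappa_1\geq0 .
\label{eq:sign}
\end{equation}
For finite $t$ the set $\eta_t$ has positive density and a finite range of dependence, so $U(\eta_t)\leq U(\eta_{t+1})<\infty$. Thus $W(\theta_t)\geq0$ for all $t$ and all parameter values.

Assume $p_1p_2\geq4d$, and move $(p_0,p_1,p_2)$ along a segment to $(1,1,1)$. Except possibly at the starting point we have $\Delta>0$, so $W$ has two distinct roots, and $\theta_t$ cannot lie strictly between them. The roots and the polynomial $\theta_t$ vary continuously, and $\theta_t=\theta_+=1$ at the end of the segment. Hence $\theta_t\geq\theta_+$ on the whole segment. Letting $t\to\infty$ gives $\theta\geq\theta_+$.

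Next we treat the cone. We show that, whenever $\theta>0$,
\begin{equation}
u_-\leq\frac{b-c+d/\theta}{1-d},\qquad 1-u_+\leq\frac{a-c+d/\theta}{1-d}.
\label{eq:cone}
\end{equation}
Since $d/\theta_+=(c-\sqrt\Delta)/2$, this and $\theta\geq\theta_+$ give the inclusion in (\ref{eq:main}). By reflection it suffices to prove the first inequality.

Take $\eta=\eta_\infty$. For an infinite set $B$ with $\min B=0$, let $L_t(B)\geq0$ be the expected position of its leftmost descendant after $t$ steps. It is a decreasing function of $B$. Put $M_t=\langle L_t(\eta\cap[0,\infty))\rangle$, so that $\E x_t^-\leq M_t$ and $M_0=0$. In view of (\ref{eq:edges}) and (\ref{eq:D}), we need only show that
\begin{equation}
M_{t+1}\leq M_t+\langle D_0\rangle .
\label{eq:step}
\end{equation}
Define $\varphi(k)=L_t\big(\{0\}\cup((\eta'-k)\cap[1,\infty))\big)$. When $0\in\eta$, the children of $\eta\cap[0,\infty)$ form exactly the set $\eta'\cap[D_0,\infty)$, because the children of negative sites are at most $0$. By the Markov property and translation invariance,
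\begin{equation}
M_{t+1}-\langle D_0\rangle=\langle\varphi(D_0)\rangle=\theta^{-1}\E[m\,\varphi(0)],
\qquad m=\#\{x\in\eta:\ x+D_x=0\}.
\label{eq:transport}
\end{equation}
The same translation argument gives $\E m=\theta$.

A point $x$ is counted in $m$ precisely when the first point of $\eta\cap[x,\infty)$ that has a child is either $0$, having its left child, or $-1$, having only its right child. Each of these two cases contributes that point and the run of childless points of $\eta$ just before it. Given $\eta$ and the offspring of that point and of all sites to its right, the contribution has mean $1/(1-d)$, while $\varphi(0)$ is determined. Moreover, $\varphi(0)$ does not depend on the left bond of $0$ or on the bonds of $-1$. With $l=\zeta(-1)$ and $r=\zeta(0)$ we obtain
\begin{eqnarray}
(1-d)\,\E[m\,\varphi(0)]&=&\E\big[\{p_1r+(1-p_1)p_2l\}\,\varphi(0)\big]\nonumber\\
&=&\E\big[\eta'(0)\,(1-p_1+p_1r)\,\varphi(0)\big].
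\label{eq:weight}
\end{eqnarray}
The second equality is checked for $r=0$ and for $r=1$, using that the average of $\eta'(0)$ over the two bonds entering it is $p_1r+p_2l-p_1p_2lr$. The same calculation with $1$ in place of $\varphi(0)$ gives $\E[\eta'(0)(1-p_1+p_1r)]=(1-d)\theta$. By (C2) and stationarity, the right side of (\ref{eq:weight}) is therefore at most
$$
(1-d)\theta\;\E[\varphi(0)\,|\,0\in\eta']=(1-d)\theta M_t .
$$
With (\ref{eq:transport}) this proves (\ref{eq:step}), and hence Theorem 1(ii).

We turn to Theorem 1(i). Confining the walkers to disjoint wedges with slopes close to $v$ has an arbitrarily small cost per step, so $\psi_n(v)\geq0$. The weight of a configuration is a product over the occupied sites. The total weight of the moves of $k$ walkers from one site is
$$
R_k=a\alpha^k+b\beta^k+c\sum_{j=1}^{k-1}\beta^j\alpha^{k-j},
\qquad R_1=1,\qquad R_2=1+\frac{Q(v)}{ab}.
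$$

Suppose that $Q(v)\leq0$. Then $\Delta\geq0$, so $c\geq4p_0d\geq2bd$, which places the minimum of $Q$ at or to the left of $b$. Since $Q(b)=b(1-b)d\geq0$, it follows that $v\leq b$, that is, $\beta\leq1$. By symmetry $\alpha\leq1$. Now
$$
R_{k+1}-\beta R_k=\alpha^{k-1}(R_2-\beta R_1)\leq1-\beta ,
$$
and induction gives $R_k\leq1$ for all $k$. Hence $Z_n\leq1$ and $\psi_n(v)=0$.

Suppose instead that $Q(v)>0$. The distance between two separated walkers is a recurrent random walk with steps $0,\pm1$. So the histories of a pair from one contact to the next have total weight $R_2>1$, and the weight of the histories that end in contact at time $t$ grows exponentially. For some $t$, one of the $t+1$ possible endpoints then has weight greater than $1$. Repeating this block gives exponentially large weight to pairs that stay within a bounded distance of a straight line. The other $n-2$ walkers can be kept in disjoint wedges on one side of this line, with slopes arbitrarily close to $v$. Thus $\psi_n(v)>0$, and Theorem 1 is proved.

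For Theorem 2 we use two standard facts about its three models \cite{Dur84,Lig85,BG90,BG94,GH02,HS21}. First, $\theta$ is a continuous function of the parameter, which vanishes at the critical value and tends to $1$ at the upper end of the range. Second, above the critical value, the probability that the stationary set misses a given interval decays exponentially in its length. The second fact makes all series below converge. By the first, any value of $\theta$ in $(0,1)$ is attained at some supercritical parameter. It is therefore enough to bound that parameter from above for one convenient value of $\theta$.

From now on $\eta$ is stationary and $y=1-\theta$. In the percolation models $U(\eta')=U(\eta)$, and we evaluate the covariances in (\ref{eq:sumrule}) on $\eta'$, which has the same law as $\eta$. Let $N_+$ be the number of consecutive sites $1,2,\dots$ missing from $\eta'$, and define $N_-$ likewise from $-1,-2,\dots$. Then $\E[\eta'(0)N_\pm]=y$. The gain comes from applying (C1) one generation earlier.

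For site percolation, $d=q$ and $\eta'(x)=\max\{\zeta(x-1),\zeta(x)\}$. Let $J_x$ be the expected distance, given $\eta'$, from $x$ to the first open site of $\eta'\cap[x,\infty)$. Always $1+J_x\geq1/p$. If $x\in\eta'$, then $J_x=q(1+J_{x+1})$, and $J_x$ equals the series $\sum_jq^jg_j$ formed from the gaps of $\eta'$ to the right of $x$. Consequently $\E[\eta'(x)(1+J_{x+1})]=1/p$, and (\ref{eq:sumrule}) becomes
\begin{equation}
W(\theta)=qy-p\theta\,\E[\eta'(0)N_-J_0].
\label{eq:site0}
\end{equation}
If $N_-\geq1$ then $\zeta(-1)=0$, so $\eta'(0)N_-=\zeta(0)N_-$. If $\zeta(0)=1$, then both $0$ and $1$ belong to $\eta'$, so $J_0=q+q^2(1+J_2)$. Here $N_-$ and $J_2$ are decreasing functions of $\zeta\cap(-\infty,0)$ and $\zeta\cap(0,\infty)$, respectively, and $\zeta$ has density $p\theta$. By (C1),
$$
\E[\eta'(0)N_-J_0]\leq qy+\frac{q^2y}{p\theta}\,\E[\zeta(0)(1+J_2)] .
$$
The variable $\eta'(1)-\zeta(0)$ is nonnegative and has mean $q\theta$, so the last expectation is at most $1/p-q\theta/p$. Substitution in (\ref{eq:site0}) gives
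\begin{equation}
p^2\theta^2-p\theta+q\ \geq\ \frac{q(p-q)}{p}\,y^2 .
\label{eq:site}
\end{equation}
Choose $p$ so that $\theta=0.54$. Then (\ref{eq:site}) reads
$$
0.2916\,p^2-1.54\,p+1-0.2116\,(3-2p-1/p)\geq0 .
$$
The left side decreases on $(0,1]$, and at $p=0.726$ it is less than $0.0357-0.0360<0$. Hence $p_c^{\rm site}<0.726$.

For bond percolation, $d=q^2$ and $\zeta=\eta$. Put $X=\E[\eta'(0)N_-N_+]$, so that $\theta^2\kappa_1=y^2-\theta X$. Let $l=\eta(-1)$, $r=\eta(0)$ and $f_\pm=\E[N_\pm|\eta]$. The functions $f_-$ and $f_+$ are decreasing in $\eta\cap(-\infty,-1]$ and $\eta\cap[0,\infty)$, respectively. Given $\eta$, the variables $N_-$, $\eta'(0)$ and $N_+$ are independent. Therefore
\begin{equation}
X=p\,\E[lf_-f_+]+p\,\E[r(1-pl)f_-f_+].
\label{eq:X}
\end{equation}
Using the reflection symmetry, define
$$
\sigma=p\,\E[rf_+]=p\,\E[lf_-],\qquad
\tau=p\,\E[l(1-pr)f_+]=p\,\E[r(1-pl)f_-].
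$$
Both can be computed. From $\E[\eta'(0)N_+]=y$ we get $\sigma+\tau=y$, and from $\E\eta'(0)=\theta$ we get $p\,\E[l(1-pr)]=q\theta$. Given $\eta$ with $\eta(0)=1$, the site $1$ is missing from $\eta'$ with probability $q(1-p\eta(1))$. After a shift by one site this gives
$$
\sigma=qp\,\E[l(1-pr)(1+f_+)]=q(q\theta+\tau).
$$
Hence $\sigma=h/(1+q)$, where $h=q(1-p\theta)$.

Apply (C1) to the two terms of (\ref{eq:X}), at $-1$ and at $0$ respectively. Since $p\,\E[lf_+]=\tau+p^2\E[lrf_+]\leq\tau+p\sigma$, we find
$$
\theta X\leq\frac{\sigma(2\tau+p\sigma)}{p}=\frac{h(2y-h)}{1-q^2}.
$$
Equations (\ref{eq:sumrule}) and (\ref{eq:sign}) give $W(\theta)\geq q^2(1-q^2)^2(y^2-\theta X)$, where $W(\theta)=q^2-p^2\theta y$. Dividing by $q^2$, we arrive at
\begin{equation}
1-\frac{p^2}{q^2}\,\theta y\ \geq\ (1-q^2)\big[(y-h)^2-q^2y^2\big].
\label{eq:bond}
\end{equation}
Choose $p$ so that $\theta=0.46$, and suppose that $p\geq0.662$. Then $p^2/q^2\geq3.836$, so the left side is less than $0.048$. Also $h=q(0.54+0.46q)\leq0.2351$ and $q^2\leq0.1143$, so the right side exceeds $0.052$. This contradiction shows that $p_c^{\rm bond}<0.662$.

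Finally, let $\eta$ have the upper invariant law of the contact process, with density $\theta$. Property (C1) holds for $\eta$ by Theorem 2 of \cite{BHK06}, which states the same conditional association for this process at each finite time. Write $[\omega]$ for the probability of seeing the word $\omega$ at a given place, and put
$$
X=\sum_{i,j\geq1}[0^i10^j],\qquad Y=\sum_{j\geq1}[010^j].
$$
Note that $\sum_{k\geq1}[10^k]=y$. Stationarity of $[0^k]$ means that $2\lambda[10^k]=\sum_{i+j=k-1}[0^i10^j]$, with $i,j\geq0$. The case $k=1$ and the sum over $k\geq1$ give
\begin{equation}
[10]=\frac{\theta}{2\lambda},\qquad X=(2\lambda-1)y-1 .
\label{eq:cp0}
\end{equation}
The second identity plays the role of (\ref{eq:sumrule}).

For $i,j\geq1$ the word $0^i10^j$ can be created only by a death. Its stationarity equation is
\begin{equation}
(1+2\lambda)[0^i10^j]+\lambda[10^i10^j]+\lambda[0^i10^j1]
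=\sum_{k+k'=i-1}[0^k10^{k'}10^j]+\sum_{k+k'=j-1}[0^i10^k10^{k'}],
\label{eq:word}
\end{equation}
with $k,k'\geq0$. Summing over $i,j\geq1$ and using the reflection symmetry, we get
\begin{equation}
(1+2\lambda)X+2\lambda Y=2\theta\,\langle(g_0-1)g_2\rangle .
\label{eq:cp1}
\end{equation}
The function $G=g_1+g_2-{\bf 1}\{g_1\geq2\}$ is decreasing in $\eta\cap(0,\infty)$. Indeed, a particle added before the first one leaves a value at most $g_1\leq G$, and a particle added after the first one can only reduce $g_2$. By (\ref{eq:cp0}), $\langle G\rangle=2/\theta-1/(2\lambda)$. Thus (C1) gives
$$
\theta\langle(g_0-1)g_2\rangle+X+y-Y=\theta\langle(g_0-1)G\rangle\leq\frac{2y}{\theta}-\frac{y}{2\lambda},
$$
and (\ref{eq:cp1}) yields
\begin{equation}
(3+2\lambda)X+(2\lambda-2)Y+\frac y\lambda\leq\frac{4y}{\theta}-2y .
\label{eq:cp2}
\end{equation}

To bound $Y$ from below, sum (\ref{eq:word}) over $j\geq1$ with $i=1$. The left side is at most $(1+3\lambda)Y+\lambda[010]$. On the right, the first sum contributes $y-Y$, and the terms with $k'=0$ in the second contribute $[01]=\theta/(2\lambda)$. By (C1), $[010]\leq[10]^2/\theta=\theta/(4\lambda^2)$. Hence
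\begin{equation}
(2+3\lambda)Y\geq y+\frac{\theta}{4\lambda}.
\label{eq:cp3}
\end{equation}
Choose $\lambda$ so that $\theta=0.44$, and suppose that $\lambda\geq1.87$. Inserting (\ref{eq:cp0}) and (\ref{eq:cp3}) in (\ref{eq:cp2}), we obtain
$$
(3+2\lambda)(1.12\lambda-1.56)+\frac{2\lambda-2}{2+3\lambda}\Big(0.56+\frac{0.11}{\lambda}\Big)+\frac{0.56}{\lambda}<3.98 .
$$
At $\lambda=1.87$ the three terms exceed $3.60$, $0.14$ and $0.29$, whose sum is $4.03$. For larger $\lambda$ the left side increases, because the first term has derivative greater than $7$ and each of the others has derivative greater than $-1$. This contradiction gives $\lambda_c<1.87$ and completes the proof of Theorem 2.

To summarize, on the directed square lattice the wet directions of $n$ friendly walkers are the same for all $n\geq2$, and all of them lie in the percolation cone. The sum rule explains the agreement between the wetting line and Liggett's bound: both are what one obtains by neglecting the correlations between gaps, and planarity fixes the sign of the neglected term. By Theorem 2, percolation does not imply wetting. Our estimates do not locate the critical points. They use only one earlier generation in discrete time, and only the stationarity equations of words with at most one particle in continuous time. We leave open whether deeper estimates of the same kind converge to the true critical values.

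\begin{thebibliography}{99}
\bibitem{Fis84} M. E. Fisher, J. Stat. Phys. {\bf 34}, 667 (1984).
\bibitem{AME91} D. K. Arrowsmith, P. Mason, and J. W. Essam, Physica A {\bf 177}, 267 (1991).
\bibitem{TK98} T. Tsuchiya and M. Katori, J. Phys. Soc. Jpn. {\bf 67}, 1655 (1998).
\bibitem{CC99} J. Cardy and F. Colaiori, Phys. Rev. Lett. {\bf 82}, 2232 (1999).
\bibitem{Kat00} M. Katori, {\it Percolation transitions and wetting transitions in stochastic models}, Braz. J. Phys. {\bf 30}, 83 (2000).
\bibitem{KT01} M. Katori and H. Tanemura, {\it Scaling limit of vicious walkers, Schur function, and Gaussian random matrix ensemble}, arXiv preprint (October 2001).
\bibitem{Dur84} R. Durrett, Ann. Probab. {\bf 12}, 999 (1984).
\bibitem{HL78} R. Holley and T. M. Liggett, Ann. Probab. {\bf 6}, 198 (1978).
\bibitem{Lig95a} T. M. Liggett, Ann. Probab. {\bf 23}, 697 (1995).
\bibitem{Lig95b} T. M. Liggett, Ann. Appl. Probab. {\bf 5}, 613 (1995).
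\bibitem{BBS94} P. Balister, B. Bollob\'as, and A. Stacey, Random Struct. Algorithms {\bf 5}, 573 (1994).
\bibitem{Jen99} I. Jensen, J. Phys. A {\bf 32}, 5233 (1999).
\bibitem{Kon94} N. Konno, {\it Phase Transitions of Interacting Particle Systems} (World Scientific, Singapore, 1994), Conjecture 4.5.2.
\bibitem{BHK06} J. van den Berg, O. H\"aggstr\"om, and J. Kahn, {\it Proof of a conjecture of N. Konno for the 1D contact process}, IMS Lecture Notes Monogr. Ser. {\bf 48}, 16 (2006); arXiv:math/0608216.
\bibitem{Lig85} T. M. Liggett, {\it Interacting Particle Systems} (Springer, New York, 1985), Chapter VI.
\bibitem{BG90} C. Bezuidenhout and G. Grimmett, Ann. Probab. {\bf 18}, 1462 (1990).
\bibitem{BG94} C. Bezuidenhout and L. Gray, Ann. Probab. {\bf 22}, 1160 (1994).
\bibitem{GH02} G. Grimmett and P. Hiemer, in {\it In and Out of Equilibrium}, edited by V. Sidoravicius (Birkh\"auser, Boston, 2002), p.~273.
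\bibitem{HS21} I. Hartarsky and R. Szab\'o, {\it Generalised oriented site percolation}, arXiv:2103.15621.
\end{thebibliography}

\end{document}
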